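# An Arithmetic Obstruction to Well-Conditioned Two-Neighbor Agent Joining in Non-Uniform Scaling Formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-uniform scaling formation can admit a new agent by tying it to two existing agents with one positive semi-definite constraint. This preserves the null space of the Laplacian but does not control its condition number. We determine the order of the best condition number attainable by this rule when a formation grows from two agents to $n$ agents with at most $2n-3+h$ links, $0\le h<n$. The nominal positions are independent, identically distributed and bounded. Some coordinates may be confined to finitely many lanes, which differ in each confined coordinate, and the other coordinates are atomless. Almost surely, the optimum is $\Theta(n)$ for every $h$ if the cross-ratios of the lanes generate a discrete ring on some set of axes, and $\Theta(n/(h+1))$ otherwise. In the second case, an online rule with long-range links keeps both the condition number and the degrees bounded. In the plane, three parallel lanes force linear growth, while four do not.

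**Keywords:** Formation control, Open multi-agent systems, Condition number, Expander graphs, Exceptional units.

## 1. Introduction

Laplacian-based formation control represents the admissible shapes of a team as the null space of a sparse matrix. The null space determines where the agents converge. For a fixed gain, the ratio of the largest to the smallest nonzero eigenvalue determines how fast they converge. Existing designs treat this condition number in two ways. Optimization methods improve it for a given configuration by centralized computation (Xiao et al., 2022; Li, Leus and Rajan, 2026). Incremental methods attach agents one at a time and guarantee the correct rank and sign of the matrix (Yang et al., 2019; Li, Chen et al., 2026).

This paper concerns the incremental rule of He and Jing (2026a) for non-uniform scaling. Each new agent selects two neighbors and adds one three-agent constraint, in any dimension. The subsequent work of He and Jing (2026b) requires the two neighbors to be adjacent, which minimizes the number of new links. Both papers show that joining preserves positive semi-definiteness and the null space. Their joining theorems do not bound the nonzero eigenvalues.

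It is not evident that a good bound is possible. The rule uses the fewest constraints that can define the null space. In consensus, the corresponding rule grows a tree, whose condition number is at least linear in $n$. We show that two-neighbor joining can avoid this growth, and that whether it can depends on the arithmetic of the nominal positions. For formations grown from two agents, the contributions are the following.

1. Two lower bounds, valid for all choices of neighbors and weights. With at most $2n-3+h$ links, the condition number is at least $n/(8h+96)$ (Theorem 1). If the agents lie on lanes whose cross-ratios generate a discrete ring, it is $\Omega(n)$ regardless of $h$ (Theorem 2).

2. An online choice of neighbors that matches the first bound up to a constant factor. It applies to bounded arrival sequences that visit small neighborhoods of suitable sites with positive frequencies (Algorithm 1 and Theorem 3). It uses long-range links and a shared table.

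3. A dichotomy for the random arrivals of Assumption 1: these two lower bounds are the only obstructions, up to constant factors (Theorem 4). For lanes that confine one or two coordinates, the arithmetic obstruction is described explicitly (Lemma 4).

## 2. Preliminaries and Problem Statement

### 2.1 Notation

For a set of axes $I\subseteq\{1,\dots,d\}$, we regard $\mathbb R^I$ as a ring under componentwise operations and identify scalars with constant vectors. We write $x^l$ for a coordinate of $x$ and $x^I$ for its restriction to $I$. Two points are *separated* if they differ in every coordinate, that is, if their difference is invertible. A set is separated if its points are pairwise separated. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm.

For a matrix $M$, let $\sigma(M)=\min_{\|y\|=1}\|M^\top y\|$. Then $\sigma(M)\ge 1/C$ if and only if every equation $Mx=r$ has a solution with $\|x\|\le C\|r\|$.

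**Lemma 1.** The following properties hold.

1. Deleting rows or zero columns does not decrease $\sigma$, and $\sigma(M+E)\ge\sigma(M)-\|E\|$.
2. If $M=\begin{bmatrix}A&0\\E&B\end{bmatrix}$ and $\sigma(A),\sigma(B)>0$, then
$$\frac1{\sigma(M)}\le\frac1{\sigma(A)}+\frac1{\sigma(B)}+\frac{\|E\|}{\sigma(A)\sigma(B)}.$$
3. If $M$ has at most three nonzero entries per row and $k$ per column, all of magnitude at most $\beta$, then $\|M\|\le\beta\sqrt{3k}$.

**Proof.** Part (1) follows from the definition. For part (2), solve $Ax_1=r_1$ and then $Bx_2=r_2-Ex_1$. For part (3), apply the Cauchy–Schwarz inequality to each row. □

### 2.2 Non-Uniform Scaling and Two-Neighbor Joining

Let $p_v$ and $\tilde p_v$ be the actual and nominal positions of agent $v$, and let $R\in SO(d)$ specify the scaling axes. We use the coordinates $x_v=R^\top p_v$ and $z_v=R^\top\tilde p_v$. The desired shape space $\varPi$ consists of the configurations $x_v=f(z_v)$, where $f$ is *affine* in the componentwise sense: $f(z)=A+Bz$ with $A,B\in\mathbb R^d$.

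A *run* starts from two linked agents $1,2$ with separated nominal positions and zero Laplacian. Each agent $v\ge3$ selects *parents* $i,j<v$ with $z_i,z_j$ separated, together with weights $w_v^1,\dots,w_v^d>0$. Its *residual* is
$$r_v(x)=x_v-\frac{z_j-z_v}{z_j-z_i}\,x_i-\frac{z_v-z_i}{z_j-z_i}\,x_j. \tag{1}$$
The residual vanishes exactly when $x_i,x_j,x_v$ are the values of one affine function. The Laplacian of the first $n$ agents is the symmetric matrix defined by
$$p^\top Lp=\sum_{l=1}^d\sum_{v=3}^n w_v^l\,\big(r_v^l(x)\big)^2. \tag{2}$$
This is the update of He and Jing (2026a). Separation of the parents is their geometric assumption, and their diagonal design matrix $D$ corresponds to $w_v^l=D_{ll}(z_j^l-z_i^l)^2$.

Let $M^l\in\mathbb R^{(n-2)\times n}$ be the matrix of the residuals on axis $l$, and let $W^l=\operatorname{diag}(w_3^l,\dots,w_n^l)$. Then $L$ is orthogonally similar to the direct sum of the matrices
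$$L^l=(M^l)^\top W^lM^l,\qquad \ker L^l=\operatorname{span}\{1_n,(z_v^l)_{v\le n}\}. \tag{3}$$

The term added by $v$ couples all three agents, so we make $\{i,j,v\}$ a triangle of the sensing graph $G$. If the parents were not yet linked, we call the new link $\{i,j\}$ a *shortcut*. A run with $h$ shortcuts has $2n-3+h$ links. The joining rule of He and Jing (2026b) is the case $h=0$.

### 2.3 Problem Statement

Let $\lambda$ and $\Lambda$ be the smallest nonzero and the largest eigenvalue of $L$, and set $\kappa=\Lambda/\lambda$. Under the normalized law $\dot p=-Lp/\Lambda$, the distance to $\varPi$ decays at the worst-case rate $1/\kappa$.

**Problem 1 (Well-Conditioned Joining).** Given $z_1,z_2,\dots$, let $\kappa^*(n,h)$ be the infimum of $\kappa$ over all runs on the first $n$ agents with at most $h$ shortcuts. Determine the order of $\kappa^*(n,h)$, and attain it without knowing the positions of future agents.

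## 3. Conditioning of Two-Neighbor Joining

We begin with the ring that governs the residuals and use it to derive the arithmetic lower bound. We then construct a well-conditioned run and combine the bounds for random arrivals.

### 3.1 The Cross-Ratio Ring

**Definition 1.** Let $J\neq\emptyset$, and let $Z\subset\mathbb R^J$ be finite and separated. The ring $\mathcal R(Z)$ is the subring of $\mathbb R^J$ generated by $1$ and the *cross-ratios*
$$\frac{(s-s')(t-t')}{(s-t')(t-s')},\qquad s,t,s',t'\in Z\text{ distinct}.$$
The set $Z$ is *arithmetic* if $\mathcal R(Z^I)$ is discrete in $\mathbb R^I$ for some nonempty $I\subseteq J$.

Note that $\mathcal R(Z^I)$ is the restriction of $\mathcal R(Z)$ to $I$. If $\chi$ is a cross-ratio, so are $1/\chi$ and $1-\chi$.

When $|Z|\ge3$, fix distinct $a,b,c\in Z$. Put $\gamma=(b-a)(c-a)/(c-b)$ and $g_a=-\gamma$. For $s\ne a$, put
$$g_s=s-a,\qquad \xi_s=\frac{(s-b)(c-a)}{(s-a)(c-b)}=\frac{\gamma}{b-a}-\frac{\gamma}{s-a}. \tag{4}$$
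Thus $\xi_b=0$ and $\xi_c=1$. An agent with nominal position $s$ and value $x$ has the *normalized value* $y=x/g_s$.

**Lemma 2.** With this notation, the following hold.

1. The ring $\mathcal R(Z)$ is generated by the elements $\xi_s$ and $(\xi_s-\xi_t)^{-1}$, for distinct $s,t\in Z\setminus\{a\}$.
2. A function on $Z$ is affine if and only if its normalized values satisfy
$$y_s=y_b+\xi_sy_a\qquad(s\ne a). \tag{5}$$
3. If $v$ and its parents $i,j$ have nominal positions in $Z$, then $r_v/g_{z_v}=y_v-\beta y_i-\beta'y_j$ for some $\beta,\beta'\in\mathcal R(Z)$.

**Proof.** For $s,t\neq a$, equation (4) gives $s-t=g_sg_t(\xi_s-\xi_t)/\gamma$ and $s-a=-g_sg_a/\gamma$. The factors $g$ and $\gamma$ cancel in a cross-ratio, so every cross-ratio lies in the ring generated by the listed elements. Conversely, for $s\notin\{a,b\}$ and $t\notin\{a,s\}$, each of
$$\xi_s\qquad\text{and}\qquad\frac{\xi_s-\xi_t}{\xi_s}=\frac{(s-t)(a-b)}{(s-b)(a-t)}$$
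is $1$ or a cross-ratio. Hence all differences of distinct $\xi$'s are units of $\mathcal R(Z)$. This proves part (1).

For $f(s)=A+B(s-a)$, we have $y_a=-A/\gamma$ and $y_s=B+A/(s-a)$. These values satisfy (5), and $(A,B)\mapsto(y_a,y_b)$ is a bijection. This proves part (2).

By part (1), equations (5) can be solved over $\mathcal R(Z)$ for $y_a,y_b$ in terms of the normalized values at any two distinct points. The normalized value at any point of $Z$ is therefore an $\mathcal R(Z)$-linear combination of those two values. This proves part (3). □

**Lemma 3.** If $Z$ is not arithmetic, then the closure of $\mathcal R(Z)$ contains every constant vector.

**Proof.** The closure $\overline{\mathcal R}$ is a closed subring of $\mathbb R^J$. Let $V$ be the sum of all linear subspaces contained in it. For $u\in V$, real $t$ and $k\ge1$, we have $tu^k=(tu)u^{k-1}\in\overline{\mathcal R}$. Hence $q(u)\in V$ for every real polynomial $q$ with $q(0)=0$.

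Choose $u\in V$ whose support contains the supports of all elements of $V$. Choose $q$ equal to $1$ at the nonzero coordinates of $u$. Then $e=q(u)\in V$ is the indicator of that support. Let $I$ be its complement in $J$.

The elements of $\overline{\mathcal R}$ that vanish outside $I$ form a closed additive group containing no line. A closed subgroup of a Euclidean space containing no line is discrete. This group contains $(1-e)\mathcal R(Z)$, so $I\ne\emptyset$ would make $\mathcal R(Z^I)$ discrete. Therefore $e=1$, and $V$ contains the constants. □

The next lemma makes Definition 1 explicit. The counting argument in part (1) is the one used by Lenstra (1977) for algebraic integers whose pairwise differences are units.

**Lemma 4.** Let $Z\subset\mathbb R^J$ be finite and separated.

1. If $\mathcal R(Z^I)$ is discrete, then $|Z|\le2^{|I|}+1$, and the coordinates in $I$ of every cross-ratio are algebraic integers.
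2. If $|Z|\le3$, then $Z$ is arithmetic. If four points of $Z$ can be ordered so that every coordinate is monotone, then $Z$ is not arithmetic. In particular, for $|J|=1$, the set $Z$ is arithmetic if and only if $|Z|\le3$.
3. For $|J|=2$ and $|Z|\ge4$, the set $Z$ is arithmetic if and only if the two coordinates of each cross-ratio are the two roots of one of the polynomials $t^2-3t+1$, $t^2-t-1$, $t^2+t-1$.

**Proof.** (1) The discrete ring $\mathcal R=\mathcal R(Z^I)$ is a free abelian group of rank $k$, with $1\le k\le|I|$. By the Cayley–Hamilton theorem, each element satisfies a monic integer polynomial. The quotient $\mathcal R/2\mathcal R$ is a nonzero ring with $2^k$ elements. If $|Z|\ge3$, the $|Z|-1$ elements $\xi_s^I$ have unit differences, so their residues are distinct.

(2) For $|Z|\le3$, the ring is $\mathbb Z$. For monotone $s_1,s_2,s_3,s_4$, the cross-ratio
$$\frac{(s_1-s_2)(s_4-s_3)}{(s_1-s_3)(s_4-s_2)}$$
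has all coordinates in $(0,1)$. Its powers are nonzero and tend to zero on every nonempty set of axes.

(3) By part (2), the restriction of $\mathcal R(Z)$ to a single axis is not discrete. Thus, if $Z$ is arithmetic, $\mathcal R(Z)$ is itself discrete and is not contained in the line of constants. It is therefore a lattice of rank two.

For a cross-ratio $\chi$, multiplication by $\chi$ and by $1-\chi$ are automorphisms of this lattice. The product of the two coordinates of each is thus $\pm1$. The four sign choices give the three listed polynomials and $t^2-t+1$, which has no real roots.

Conversely, let $\Phi=\big(\frac{1+\sqrt5}2,\frac{1-\sqrt5}2\big)$. All the listed root pairs lie in $\mathbb Z+\mathbb Z\Phi$, which is a discrete ring because $\Phi\cdot\Phi=\Phi+1$. □

### 3.2 Lower Bounds

The first bound adapts the usual argument that small separators force small eigenvalues.

**Theorem 1.** For arbitrary nominal positions, every run on $n\ge3$ agents with at most $h$ shortcuts satisfies
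$$\kappa\ge\frac{n}{8(h+12)}.$$

**Proof.** Since $\kappa\ge1$, we may assume $h+12\le3n/8$. Delete one endpoint of every shortcut. In the remaining graph, the earlier neighbors of each agent form a clique of size at most two, so the treewidth is at most two.

A graph of treewidth at most two on $N$ vertices has at most three vertices whose deletion leaves components of size at most $N/2$ (Robertson and Seymour, 1986). Apply this once, and then again to each of the at most three components larger than $n/4$. We obtain a set $S$ with $|S|\le h+12$ such that every component of $G-S$ has at most $n/4$ agents.

As long as $n/8$ agents remain, some union of remaining components has size in $[n/8,n/4]$: take one component of size at least $n/8$, or accumulate smaller ones. Doing this twice partitions $G-S$ into three unions of components, each of size at least $n/8$. Let $u_1,u_2,u_3$ be their indicators, and let $u_S$ be the indicator of $S$.

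Fix an axis $l$. No link joins two different unions, and $L^l1_n=0$. Hence
$$u_k^\top L^lu_k=-u_k^\top L^lu_S\le\sqrt{u_k^\top L^lu_k}\,\sqrt{\Lambda|S|},$$
which gives $u_k^\top L^lu_k\le\Lambda|S|$. The three indicators are orthogonal both in the Euclidean sense and with respect to $L^l$. The Rayleigh quotient is therefore at most $8\Lambda|S|/n$ on a three-dimensional space. Since $\dim\ker L^l=2$, it follows that $\lambda\le8\Lambda(h+12)/n$. □

The second bound does not use separators and holds for any number of shortcuts.

**Theorem 2.** Let $I$ be a nonempty set of axes, and let $Z\subset\mathbb R^I$ be finite and separated, with $\mathcal R(Z)$ discrete. There is a constant $C_Z$ such that every run on $n\ge3$ agents with $z_1^I,\dots,z_n^I\in Z$ satisfies $\kappa\ge n/C_Z$.

**Proof.** If $|Z|=2$, add a third point separated from both, which leaves the ring equal to $\mathbb Z$. We restrict all vectors to the axes in $I$.

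**Step 1: Integrality.** Let $\widehat M$ be the $n\times n$ matrix over the ring $\mathbb R^I$ that maps $x$ to $(x_1,x_2,r_3(x),\dots,r_n(x))$. It is unit lower triangular. Set $H=\widehat M^{-1}$ and $\Gamma=\operatorname{diag}(g_{z_1},\dots,g_{z_n})$.

By Lemma 2(3), $\Gamma^{-1}\widehat M\Gamma$ is unit lower triangular over $\mathcal R(Z)$. Its inverse also has entries in $\mathcal R(Z)$, so
$$H_{uv}\in g_{z_u}g_{z_v}^{-1}\,\mathcal R(Z). \tag{6}$$
The finitely many groups $g_sg_t^{-1}\mathcal R(Z)$ are discrete. Let $\eta>0$ be the least distance between two distinct points of any one of them.

Let $\rho\in(0,1]$ be the minimum of $|s^l-t^l|/|s'^l-t'^l|$ over $l\in I$ and points $s\ne t$, $s'\ne t'$ of $Z$. By (1), every nonzero entry of $\widehat M$ has all its coordinates of magnitude at least $\rho$.

**Step 2: Each column of $H$ is nearly constant on a lane.** Let $A$ be a set of at least $n/|Z|$ agents that share one point of $Z$. For each $v$, we choose a value $\bar H_v$ and bound the size of
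$$U_v=\{u\in A:H_{uv}\ne\bar H_v\}.$$

Columns $1$ and $2$ of $H$ have zero residuals, so they are constant on $A$. Let $\bar H_1,\bar H_2$ be these constants. Then $U_1=U_2=\emptyset$. The two columns sum to the all-ones column, so
$$\bar H_1+\bar H_2=1. \tag{7}$$

For $v\ge3$, column $v$ has $r_v=1$ and all other residuals zero. On axis $l$, its quadratic form equals $w_v^l$, so its squared distance from $\ker L^l$ is at most $w_v^l/\lambda$. Vectors in this kernel are constant on $A$. Hence some $k_v\in\mathbb R^I$ satisfies
$$\sum_{u\in A}\|H_{uv}-k_v\|^2\le\frac1\lambda\sum_{l\in I}w_v^l.$$
The group in (6) is the same for all $u\in A$. Let $\bar H_v$ be a point of it nearest to $k_v$. Every other point of the group is at distance at least $\eta/2$ from $k_v$, and therefore
$$|U_v|\le\frac4{\eta^2\lambda}\sum_{l\in I}w_v^l. \tag{8}$$

**Step 3: Counting.** For every agent $i$ and every $l\in I$,
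$$\Lambda\ge L^l_{ii}\ge\rho^2\sum_{v\ge3:\ \widehat M_{vi}\ne0}w_v^l.$$
Together with (8), this gives
$$\sum_{v:\ \widehat M_{vi}\ne0}|U_v|\le B\kappa,\qquad B=\frac{4|I|}{\eta^2\rho^2}.$$

Suppose that $|A|>B\kappa+1$. For each $i$, we can then choose $u\in A\setminus\{i\}$ outside all the sets in this sum. It follows that
$$0=(H\widehat M)_{ui}=\sum_v\bar H_v\widehat M_{vi}.$$
Thus the row vector $\bar H$ satisfies $\bar H\widehat M=0$. Since $\widehat M$ is invertible, $\bar H=0$, contradicting (7).

Consequently $n/|Z|\le B\kappa+1\le(B+1)\kappa$, and the theorem holds with
$$C_Z=|Z|\left(1+\frac{4|I|}{\eta^2\rho^2}\right). \tag{9}$$
□

### 3.3 Well-Conditioned Laplacian Construction

Fix a finite separated set $Z\subset\mathbb R^d$ that is not arithmetic, and call its points *sites*. By Lemma 4, $|Z|\ge4$. We first design a run for virtual agents, called *slots*, whose nominal positions are exactly at sites. A *pair* consists of one slot at $a$ and one slot at $b$. Its value $X$ lists the values of these two slots.

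The next lemma shows that joining steps can average pairs. It is a version of von Staudt's classical construction of arithmetic by straightedge operations.

**Lemma 5.** For every $\theta\in\mathcal R(Z)$, there is a finite sequence of joining steps that starts from 16 input pairs and creates new slots, including an output pair, with the following property. Whenever all its residuals vanish, the output has the value
$$X_1+\theta\sum_{k=2}^{16}(X_k-X_1), \tag{10}$$
where $X_1,\dots,X_{16}$ are the input values.

**Proof.** Subtracting one affine function from all values changes neither the residuals nor the validity of (10). It therefore suffices to verify the construction when $X_1=0$. Joining to the first pair then supplies a slot of value zero at every site.

Write $[s:Y]$ for a slot at $s$ with normalized value $Y$. By (5), the following steps have zero residual for distinct $s,t\ne a$:
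$$\begin{aligned}
[a:0],\ [s:Y]&\ \longrightarrow\ [t:Y],\\
[a:Y],\ [b:0]&\ \longrightarrow\ [s:\xi_sY],\\
[s:Y],\ [t:Y']&\ \longrightarrow\ [a:(Y-Y')/(\xi_s-\xi_t)].
\end{aligned}$$
The first step copies a value between sites other than $a$. Since $\xi_b=0$ and $\xi_c=1$, the other two copy a value from $a$ to $c$ and back. Hence any value can be copied to a new slot at any site.

The third step with $(s,t)=(c,b)$ subtracts two values. The second and third steps also multiply a value by each generator in Lemma 2(1). Every $\mathcal R(Z)$-linear combination of the normalized inputs can thus be produced at any site. In particular, both components of (10) can be produced. Multiplying them by $g_a$ and $g_b$ gives the same formula for the original values. □

We connect copies of this construction by expanders.

**Lemma 6 (Marcus et al., 2018).** For all $N\ge1$ and $k\ge3$, there are $k$ permutation matrices of size $N$ whose sum has norm at most $2\sqrt{k-1}$ on the vectors with zero sum.

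**Lemma 7.** There are constants $K$ and $\sigma_0>0$ and an infinite list of slots, called the *template*, with the following properties.

1. The first two slots form a pair. Each later slot has two earlier parents at distinct sites, and each slot is a parent at most $33K$ times.
2. The later slots form consecutive layers $t=1,2,\dots$. Layer $t$ consists of $K$ consecutive batches, each containing $2^t$ slots at one site.
3. On every axis and for every $m\ge3$, the residual matrix of the first $m$ slots has $\sigma\ge\sigma_0$.

**Proof.** By Lemma 3, choose $\theta\in\mathcal R(Z)$ with $|\theta^l-1/16|\le10^{-3}$ for all $l$. Let $K$ be the number of steps in Lemma 5 for this $\theta$.

The first pair is the output of layer $0$. Layer $t\ge1$ consists of $2^t$ copies of the construction in Lemma 5. Take the matrices $P_1,\dots,P_{16}$ of Lemma 6 with $N=2^{t-1}$. For each $q\le N$, two copies use as their $k$-th input the output pair of layer $t-1$ selected by row $q$ of $P_k$. Repeated inputs are allowed, since the two parents in any step lie at different sites.

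Within a layer, list the first step of every copy, then the second step of every copy, and so on. This gives property (2). Each pair is used as an input 32 times, counted with multiplicity. A slot has at most $K$ children for each such use and at most $K$ in its own copy, which gives property (1).

For property (3), fix an axis $l$. By Lemma 1(1), it suffices to treat the layers $0,\dots,T$ for arbitrary $T\ge1$.

**Step 1: Output pairs.** Let $Y_t\in\mathbb R^{2^t}$ collect one component of the output pairs of layer $t$. Consider
$$Y_t-B_tY_{t-1}=e_t,\qquad t=1,\dots,T, \tag{11}$$
where $B_t$ stacks two copies of $P_1+\theta^l\sum_{k=2}^{16}(P_k-P_1)$. We claim that every right-hand side admits a solution with $\|Y\|\le5\|e\|$.

First replace $\theta^l$ by $1/16$, and set $\beta=1/\sqrt2$. Since $2\sqrt{15}/16<1/2$, the matrix $B_t$ maps zero-sum vectors to zero-sum vectors with norm at most $\beta$. It maps constant vectors onto constant vectors and multiplies their norm by $1/\beta$.

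Split $e_t=e_t'+e_t''$ into its zero-sum and constant parts. Solve for the zero-sum part forward from $Y_0'=0$. Solve for the constant part backward from $Y_T''=0$. Then
$$\|Y_t'\|\le\beta\|Y_{t-1}'\|+\|e_t'\|,\qquad \|Y_{t-1}''\|\le\beta\|Y_t''\|+\beta\|e_t''\|.$$
Taking Euclidean norms over $t$, and using the orthogonality of the two parts, gives $\|Y\|\le\|e\|/(1-\beta)$.

Restoring $\theta^l$ changes each $B_t$, and hence the matrix of (11), by at most $30\sqrt2\cdot10^{-3}<0.05$ in norm. Since $1-\beta-0.05>1/5$, Lemma 1(1) proves the claim.

**Step 2: All slots.** Prescribe a residual vector $r$. In each copy, forward substitution gives the $K$ new values as
$$F_1x_{\rm in}+F_2r_{\rm copy}, \tag{12}$$
where $x_{\rm in}\in\mathbb R^{32}$ lists the inputs and the matrices $F_1,F_2$ are the same for all copies.

The output in (12) equals (10) plus two entries of $F_2r_{\rm copy}$. Use these entries as right-hand sides in (11), once for each component. This gives values $X$ for all pairs with $\|X\|\le5\|F_2\|\|r\|$.

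Now fill in every copy by (12). Its output agrees with $X$ by (11), so the resulting vector $x$ has residual $r$. Moreover,
$$\|x\|\le\big(1+\sqrt{32}\,\|F_1\|\big)\|X\|+\|F_2\|\|r\|.$$
This is at most a constant times $\|r\|$, independently of $T$. Taking the worst axis proves property (3). □

### 3.4 Online Agent Joining Protocol

Actual agents need not arrive at the sites or in the order of the template. Algorithm 1 fills the slots with agents that arrive near the required sites. All other agents become *leaves*, which are never used as parents.

**Algorithm 1: Online Selection of Parents**

*Require:* the template, a radius $\varepsilon>0$, a budget $h\in\{0,1,\dots,\infty\}$, and a weight $w\ge1$.

For each arriving agent $v\ge3$:

1. If fewer than $h+2$ slots are filled and $z_v$ is within $\varepsilon$ of the site of the first vacant slot, then $v$ occupies that slot. Its parents are the occupants of the parent slots, or agents $1,2$ for the first two slots. Set $w_v^l=w$ for all $l$.
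2. Otherwise, $v$ is a leaf. Assign it to a filled slot with the fewest assigned leaves, and give it the same parents as the occupant of that slot. If no slot is filled, use agents $1,2$. Set $w_v^l=1$ for all $l$.
3. Add the term of $v$ in (2) to the Laplacian.

**Theorem 3.** Let $Z\subset\mathbb R^d$ be finite, separated and not arithmetic. There is $\varepsilon>0$ with the following property. Suppose that $z_1,z_2,\dots$ is bounded and that $z_1,z_2$ are separated. Suppose also that, for each $s\in Z$, the fraction of the first $n$ agents within $\varepsilon$ of $s$ converges to a positive limit. Then there is a constant $C$, depending on $Z$ and the sequence, such that:

1. With $h=\infty$ and $w=1$, Algorithm 1 has $\kappa\le C$ and maximum degree at most $C$ at every size $n\ge3$.
2. For all $n\ge3$ and $0\le h<n$, Algorithm 1 with $w=n/(h+1)$ creates at most $h$ shortcuts and has $\kappa\le Cn/(h+1)$ at size $n$.

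**Proof.** We treat both parts together. The constant $C$ may change from line to line but does not depend on $n$ or $h$.

**Step 1: The occupants.** Choose $\varepsilon$ smaller than one third of the least coordinate difference between distinct sites. All selected parents are then separated by a uniform margin.

The coefficients in (1) are continuous, and there are finitely many triples of sites. By Lemmas 1(3) and 7(1), we can decrease $\varepsilon$ so that moving each slot by at most $\varepsilon$ changes every template residual matrix by at most $\sigma_0/2$ in norm.

Fix an axis, and suppose that $m\ge3$ slots are filled. The residual matrix $M_1$ of the occupants of slots $3,\dots,m$ has $\sigma(M_1)\ge\sigma_0/2$. Append the rows of the first two occupants and the columns of agents $1,2$. This gives
$$M_o=\begin{bmatrix}M_1&0\\E&Q\end{bmatrix},\qquad\|E\|=1.$$
The $2\times2$ matrix $Q$ does not depend on $n$ or $h$. Its determinant is $\pm(z_u^l-z_{u'}^l)/(z_2^l-z_1^l)\ne0$, where $u,u'$ are the first two occupants. Lemma 1 yields
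$$\sigma(M_o)\ge1/C,\qquad\|M_o\|\le C. \tag{13}$$
For $m=1,2$, these bounds are immediate because $M_o$ contains an identity block. For $m=0$, the rows of $M_o$ are simply absent below.

**Step 2: The filling rate.** Let $m(n)$ be the number of slots filled at size $n$ when $h=\infty$. Every slot is eventually filled. Let $\tau_t$ be the index of the agent that completes layer $t$.

Write $N_s(k)$ for the number of the first $k$ agents within $\varepsilon$ of $s$. Let $\pi_s=\lim_k N_s(k)/k$ and $\pi=\min_s\pi_s>0$. Then
$$\delta(n):=\max_{s\in Z}\max_{k\le n}|N_s(k)-\pi_sk|=o(n).$$
While a batch at site $s$ is being filled, every arrival within $\varepsilon$ of $s$ is accepted. A batch in layer $t$ therefore takes at most $(2^t+2\delta(\tau_t))/\pi$ arrivals. Summing over the batches gives
$$\tau_t\le\tau_{t-1}+\frac K\pi2^t+\frac{2K}\pi\delta(\tau_t).$$
For large $t$, the last term is at most $\tau_t/3$. Hence
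$$\frac{\tau_t}{2^t}\le\frac34\cdot\frac{\tau_{t-1}}{2^{t-1}}+\frac{3K}{2\pi},$$
so $\tau_t\le C2^t$. Since $m(n)\ge2^{t-1}$ for $\tau_{t-1}\le n<\tau_t$, we obtain $m(n)+1\ge n/C$ for all $n$.

With finite $h$, the same agents fill the same slots until $h+2$ slots are filled.

**Step 3: The leaves.** Only boundedly many leaves arrive before the first slot is filled. When a later leaf $v\le n$ arrives, its chosen slot has at most
$$\frac{v}{\min\{m(v),h+2\}}\le Cw$$
assigned leaves. Each agent is a parent of boundedly many occupants, and hence of at most $Cw$ leaves. For $w=1$, this gives the degree bound.

The coefficients in the leaf residuals are bounded, because the positions are bounded and the parents are uniformly separated. After reordering rows and columns,
$$(W^l)^{1/2}M^l=\begin{bmatrix}\sqrt w\,M_o&0\\F&\mathrm{Id}\end{bmatrix},\qquad\|F\|\le C\sqrt w.$$
By (13) and Lemma 1(2), this matrix has $\sigma\ge1/C$ and norm at most $C\sqrt w$. Its squared singular values are the nonzero eigenvalues of $L^l$. Thus $\lambda\ge1/C$ and $\Lambda\le Cw$, which gives $\kappa\le Cw$.

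Finally, the parents of each leaf and of the first two occupants are already linked. Only slots $3,\dots,h+2$ can create shortcuts. □

**Remark 1.** Each update involves only three agents, and earlier constraints are never changed. Selecting the parents, however, requires access to the table of slots and links across the formation. The constant $C$ is not optimized and may be large.

### 3.5 The Dichotomy for Random Arrivals

**Assumption 1.** The positions $z_3,z_4,\dots$ are independent with a common compactly supported law $\mu$, and $z_1,z_2$ are fixed separated points of its support. There is a possibly empty set of axes $J$ such that the marginal of $\mu$ on each axis outside $J$ is atomless. If $J\ne\emptyset$, the marginal on $\mathbb R^J$ has finite separated support $Z$, whose points are called *lanes*.

We call $\mu$ arithmetic if $J\ne\emptyset$ and $Z$ is arithmetic. Every compactly supported law with a density is covered by $J=\emptyset$.

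**Theorem 4.** Under Assumption 1, the following hold almost surely, uniformly for $n\ge3$ and $0\le h<n$. The implied constants may depend on the realized sequence.

1. If $\mu$ is arithmetic, then $\kappa^*(n,h)=\Theta(n)$.
2. Otherwise, $\kappa^*(n,h)=\Theta\big(n/(h+1)\big)$. Moreover, an online rule that knows $\mu$ and has no limit on shortcuts keeps $\kappa$ and all degrees bounded for all $n$ simultaneously.

**Proof.** **Case 1: $\mu$ is arithmetic.** Theorem 2, applied to a restriction $Z^I$ with discrete ring, gives the lower bound. For the upper bound, give every joining agent the parents $1,2$ and unit weights. There are no shortcuts, and $M^l=[F\ \ \mathrm{Id}]$ with $\|F\|^2=O(n)$. Hence $\kappa=O(n)$.

**Case 2: $\mu$ is not arithmetic.** Theorem 1 gives the lower bound. For the remaining claims, it suffices to find a finite separated set $Z'\subset\operatorname{supp}\mu$ that is not arithmetic in $\mathbb R^d$. The strong law of large numbers then supplies the frequencies required by Theorem 3.

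If $J=\emptyset$, take $2^d+2$ independent samples from $\mu$. Almost surely, they are separated and lie in the support. They are not arithmetic by Lemma 4(1).

If $J\ne\emptyset$, then $|Z|\ge4$. Independently sample one point from $\mu$ conditioned on each lane. The conditional marginals outside $J$ are atomless, so these points are almost surely separated.

Fix four of the lanes and an axis outside $J$. Given three distinct coordinates, their cross-ratio with a fourth is an injective function of the fourth. The cross-ratio of the four samples on this axis is therefore almost surely transcendental. By Lemma 4(1), a restriction of $\mathcal R(Z')$ that includes an axis outside $J$ is not discrete. Restrictions to axes within $J$ are not discrete because $Z$ is not arithmetic. Thus $Z'$ has the required properties. □

**Remark 2.** The obstruction in Theorem 2 comes from the joining rule. By the Cauchy–Binet formula, the sum of the squared $3\times3$ minors of the matrix with columns $1_n,z^l,x^l$ is a positive multiple of the squared distance from $x^l$ to $\ker L^l$. The rank-one sparsification theorem of Batson et al. (2012) then gives a Laplacian with $\kappa\le9$ using at most $4n$ three-agent constraints per axis, even on arithmetic lanes. That design is computed from the whole configuration. Theorem 3 works online, uses the minimum of $n-2$ constraints per axis, and uses the same triples on all axes.

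**Remark 3.** A bounded condition number also controls the follower block. If $L'\succeq0$ has null space $\varPi$ and $\|L'\|\le\|L\|$, then $L'\preceq\kappa L$. Hence
$$\lambda_{\min}(L_{ff})\ge\lambda_{\min}(L'_{ff})/\kappa$$
for every leader set. The run in Theorem 3(1) is thus within a constant factor of every such design, including all-to-all designs. This does not give a size-independent rate with two leaders: testing with the indicator of the followers shows that $\lambda_{\min}(L'_{ff})\le2\|L'\|/(n-2)$ for every $L'$.

## 4. Examples

Two exact examples illustrate the dichotomy.

### 4.1 Three and Four Lanes in the Plane

Let the agents lie on three parallel lanes with transverse coordinates $Z=\{-1,0,1\}$. Taking $(a,b,c)=(-1,1,0)$ gives $g_a=g_b=2$ and $g_c=1$, so $\eta=\rho=1/2$. By (9), every run satisfies
$$\kappa\ge n/195,$$
whatever the arrival order and the positions along the lanes.

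Now take four lanes $Z=\{0,1,2,3\}$. Suppose that an agent on lane $0$ has transverse error $Y$, while two agents on lanes $2$ and $3$ have none. A child on lane $1$ with parents on lanes $0$ and $2$ inherits the error $Y/2$. A child on lane $0$ of this new agent and the agent on lane $3$ inherits $3Y/4$. On three lanes, such a return to the original lane can only multiply the error by an integer.

By Lemma 4(2) and Theorem 4, any finite set of at least four parallel lanes admits bounded $\kappa$ under Assumption 1.

### 4.2 Five Exceptional Lanes in Space

Consider five lanes parallel to one scaling axis of $\mathbb R^3$, with cross-section
$$Z=\Big\{(-1,-1),\ (1,1),\ (0,0),\ \big(2-\sqrt5,\ 2+\sqrt5\big),\ \big(-\tfrac1{\sqrt5},\ \tfrac1{\sqrt5}\big)\Big\}.$$
Take the first three points as $a,b,c$. Then $\xi_s=(1-s)/(1+s)$, and the four values of $\xi_s$ are $0,1,\Phi,\Phi+1$. Their pairwise differences are, up to sign, powers of the unit $\Phi$. By Lemma 2(1), $\mathcal R(Z)=\mathbb Z+\mathbb Z\Phi$, which is discrete. Every run on these lanes therefore has $\kappa=\Omega(n)$.

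Neither transverse axis is arithmetic by itself, since each has five distinct values. The obstruction arises because both axes must use the same parents. By Lemma 4(1), no separated planar cross-section with six or more lanes is arithmetic, so five is the maximum.

## 5. Conclusion

For the random arrivals of Assumption 1, we have determined how far the conditioning of two-neighbor joining can be improved. The optimum with $h$ extra links has order $n/(h+1)$, unless the cross-ratios of the lanes generate a discrete ring on some set of axes, in which case it has order $n$. It remains open to classify laws whose lanes share some but not all coordinates, and to obtain practical constants with a fully distributed choice of parents.
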